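# Adaptive Learning Rates with Surrogate Log-Probability for Oracle-Efficient Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Follow-the-perturbed-leader (FTPL) can act on exponentially many arms through a linear optimization oracle. However, the learning rates behind the sharpest adaptive regret bounds depend on the arm-selection probabilities, and on such arm sets neither these probabilities nor their known surrogates can be listed. We show that in linear bandits this obstacle costs only logarithmic factors in the regret. Our main tool is a vector-valued surrogate, computed by resampling, which gives a nearly unbiased loss estimator and whose squared norm stands in for the negative log-probability of the selected arm. For $K$ arms in $\mathbb R^d$, we obtain a polynomial-time policy whose regret against oblivious adversaries is
$$\tilde{\mathcal O}\Big(\sqrt{d\log K\cdot\min\{L^*,\,V+\Sigma\}}+d\log K\Big).$$
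Here $L^*$ is the loss of the best arm, $V$ is the sum of *squared* changes between consecutive losses, and $\Sigma$ is the total noise variance. In the stochastic regime with variance $\sigma^2$ and gap $\Delta_{\min}$, the same policy has regret $\tilde{\mathcal O}((1+\sigma^2/\Delta_{\min})d\log K)$. None of these quantities is known to the policy. To our knowledge, a $\sqrt V$ bound for general arm sets was not available even with unlimited computation. A simpler policy keeps the small-loss and best-of-both-worlds guarantees against fully adaptive adversaries.

## 1 Introduction

The linear bandit problem models sequential decisions among many related alternatives. In each round $t\in[T]$, an agent picks one of $K$ arms in $\mathbb R^d$ and sees a single loss, whose mean is a linear function of the arm. When the arms are paths, matchings or cuts, $K$ is exponentially large, and the natural access to the arms is an oracle that minimizes a linear function over them.

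The worst-case regret is $\mathcal O(\sqrt{dT\log K})$ (Bubeck et al., 2012), but many environments are easier. A Best-of-Both-Worlds (BOBW) policy also achieves polylogarithmic regret when the losses are stochastic (Bubeck and Slivkins, 2012). Data-dependent bounds replace $T$ by the loss $L^*$ of the best arm, the quadratic variation $Q$ of the losses, or their path length $P$. The *gradient variation* $V$, which sums squared changes between consecutive losses, is at most a constant times both $Q$ and $P$. Regret $\sqrt V$ is attainable with full information or with two observations per round (Chiang et al., 2012, 2013). With one observation, we know of such bounds only for boxes (Yu et al., 2026) and multi-armed bandits (Zhang, 2026).

Most adaptive guarantees come from Follow-the-Regularized-Leader (FTRL). Policies that keep a weight for each arm achieve BOBW bounds scaling with $d\log K$ (Dann et al., 2023; Ito et al., 2024), or with a finer instance-dependent constant (Zhao and Tan, 2026), but their running time grows with $K$. Policies that work on the convex hull of the arms pay in dimension instead. Ito et al. (2020) obtain $\tilde{\mathcal O}(d\sqrt{L^*})$ and $\tilde{\mathcal O}(d\sqrt Q)$. Policies based on self-concordant barriers combine data-dependent and BOBW bounds, with coefficients $d^{3/2}$ and $d^3$ in the two regimes (Dann et al., 2023; Ito and Takemura, 2023).

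Follow-the-Perturbed-Leader (FTPL) needs only the oracle (Kalai and Vempala, 2005). It achieves BOBW in multi-armed bandits (Honda et al., 2023), and Wei (2026) recently obtained worst-case regret $\tilde{\mathcal O}(d^{5/4}\sqrt T)$ with it in linear bandits. Its drawback is that the arm-selection probabilities, from which FTRL builds its learning rates, are implicit. Lee et al. (2026) showed that computable surrogates can replace them in the stability-penalty matching (SPM) rule. Those surrogates use the cumulative loss and the rank of every arm. Their work therefore leaves open whether FTPL can be adaptive when the arms are too many to enumerate.

**Contribution.** We answer this question for linear bandits. Our policies use polynomially many oracle calls, and their bounds scale with $d\log K$.

- Theorem 6 gives small-loss and BOBW guarantees against adaptive adversaries.
- Theorem 8, our main result, adds gradient-variation and variance-adaptive guarantees, all for a single policy. It requires that the environment does not react within a pair of rounds, which holds for every oblivious adversary.

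For perfect matchings on $m$ vertices, for example, the coefficient of $\sqrt{L^*}$ improves from $\tilde{\mathcal O}(m^2)$ to $\tilde{\mathcal O}(m^{3/2})$. For an oblivious sequence of noiseless losses that move by $T^{-1/2}$ per round, the regret is polylogarithmic in $T$, whereas a $\sqrt P$ bound gives $T^{1/4}$.

The key idea is to seek a surrogate for the *logarithm* of the probability. The mean of a Gaussian perturbation, given that it selects arm $a$, has squared norm at most $2\log(1/\Pr[a])$. Once the perturbation is suitably balanced, this vector also yields an unbiased loss estimator.

Several ingredients have precedents. We use the smoothed potential of Abernethy et al. (2014), and we adapt the covariance of the perturbation, as Wei (2026) does with a different rule. Estimators with bounded local norm go back to Abernethy et al. (2008). Self-bounding through entropy follows Ito et al. (2022). Replaying an arm more often after a small loss is an idea of Bubeck et al. (2019).

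## 2 Preliminaries

This section fixes the model and recalls FTPL and SPM.

### 2.1 Problem formulation

The arm set $\mathcal A$ has $K\ge2$ elements and affinely spans $\mathbb R^d$. The agent knows $T\geq2$ and $K$ (an upper bound suffices), and has a linear optimization oracle for $\mathcal A$. We count exact real arithmetic, including Gaussian sampling and eigendecomposition.

In round $t$, the environment chooses a distribution $P_{t,a}$ on $[-1,1]$ for each arm, whose mean $\ell_t(a)$ is affine in $a$. This choice may depend on past arms and observations. The agent selects $a_t$ and observes $y_t\sim P_{t,a_t}$. The pseudo-regret is
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\ell_t(a_t)-L^*,\qquad L^*=\min_{a\in\mathcal A}\mathbb E\sum_{t=1}^T\ell_t(a).$$

For a function $f$ and a distribution $w$ on $\mathcal A$, write $f(w)=\mathbb E_{a\sim w}f(a)$ and $\|f\|_\infty=\max_a|f(a)|$, and let $H(w)$ be the Shannon entropy. For matrices, $\|\cdot\|$ is the operator norm. With $\sigma_t^2=\max_a\mathrm{Var}(P_{t,a})$, define
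$$V=\mathbb E\sum_{t=1}^{T-1}\|\ell_{t+1}-\ell_t\|_\infty^2,\qquad \Sigma=\mathbb E\sum_{t=1}^T\sigma_t^2 .$$

Let $\Delta\in[0,2]^{\mathcal A}$ vanish at exactly one arm, and let $C\geq0$. Following Zimmert and Seldin (2021), the environment satisfies a $(\Delta,C,T)$ *self-bounding constraint* if
$$\mathrm{Reg}(T)\ge\mathbb E\sum_{t=1}^T\Delta(a_t)-C.$$
This covers stochastic environments with a unique optimal arm, with or without corruption. Sort the positive gaps as $\Delta_{\min}=\Delta_{(1)}\le\dots\le\Delta_{(K-1)}$, and put
$$\omega(\Delta)=d\max_{k}\frac{\log(kT)}{\Delta_{(k)}}\le\frac{d\log(KT)}{\Delta_{\min}}.$$

Let $\mathbb B$ be the Euclidean unit ball. Using the barycentric spanner of Awerbuch and Kleinberg (2004), $\mathcal O(d^2\log(d+1))$ oracle calls give affine coordinates in which $d^{-1}\mathbb B\subseteq\mathrm{conv}(\mathcal A)\subseteq4\sqrt d\,\mathbb B$ (Wei, 2026, Theorem 2). After rescaling, we have
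$$r\mathbb B\subseteq\mathrm{conv}(\mathcal A)\subseteq\mathbb B,\qquad r=1/(4d^{3/2}).\tag{1}$$

We use the following parameters, whose constants and exponents are not optimized:
$$n=T^{18},\quad\rho^2=32\log(Kn^2),\quad\beta_1=300\rho^2,\quad h=d\log T,\quad\Gamma=d\log T\log(KT).\tag{2}$$
Note that $h\beta_1=\mathcal O(\Gamma)$. If $T<2d\beta_1$, every policy has regret $\mathcal O(\Gamma)$ and our theorems are trivial. We therefore assume $T\ge2d\beta_1$, which implies $\log T\ge8$.

### 2.2 Follow-the-Perturbed-Leader

Given a cumulative loss estimate $L\in\mathbb R^d$ and an invertible matrix $A$, FTPL draws
$$a\in\operatorname*{argmin}_{x\in\mathcal A}\langle x,\xi L-Ag\rangle,\qquad g\sim\mathcal N(0,I),\quad\xi\sim\mathrm{Bernoulli}(1-1/T),\tag{3}$$
with $g$ and $\xi$ independent. The rare event $\xi=0$ serves only to keep $A$ bounded. We write $w$ for the law of $a$, which is never computed. The analysis uses
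$$\Psi(L,A)=\mathbb E\max_{x\in\mathcal A}\langle x,Ag-\xi L\rangle,\qquad B=B(L,A)=\mathbb E[A^\top ag^\top].$$
The trace of $B$ is the expected perturbation of the selected arm, which is the usual penalty of FTPL. The matrix $B$ records how this penalty is spread over directions.

### 2.3 Stability-penalty matching learning rates

Many policies with inverse learning rates $\beta_t$ satisfy a bound of the form
$$\mathrm{Reg}(T)\lesssim\sum_t z_t/\beta_t+\sum_t(\beta_{t+1}-\beta_t)h_{t+1}.$$
SPM equalizes the two sums by setting $\beta_{t+1}=\beta_t+z_t/(\beta_th_{t+1})$ (Ito et al., 2024).

For exponential weights in linear bandits, the stability coefficient $z_t$ has mean $\mathcal O(d)$ and the penalty coefficient $h_t$ is the entropy $H(w_t)$. Our construction exchanges these roles. The penalty coefficient will be the constant $h=d\log T$, so the update is not circular. The entropy will enter through $z_t$, for which one observed sample is enough.

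## 3 Adaptive learning rates for FTPL in linear bandits

In this section we shape the perturbation, construct the surrogate, and use it to set the learning rate.

### 3.1 FTPL with balanced perturbations

We call $(L,A,\beta)$ *balanced* if $\beta\ge\beta_1$, $\|A\|\le T^4$, and
$$\beta/4\le e^\top Be\le9\beta/4\qquad\text{for all unit vectors }e.$$
This condition resembles the minimal mean width position of a convex body (Giannopoulos and Milman, 2000). Since $e^\top Be\le\|Be\|$ and $e^\top Be\le\|Ae\|$, it implies
$$\|B^{-1}\|\le4/\beta,\qquad\|A^{-1}\|\le4/\beta.\tag{4}$$

> **Procedure Balance$(L,A,\beta)$.** Let $\delta=1/(200\log T)$. Repeat the following at most $T^6$ times, then return $A$.
> 1. Draw $n$ independent pairs $(g,a)$ by (3). Let $\hat B$ be the symmetric part of the average of $A^\top ag^\top$.
> 2. If $\hat B$ has a unit eigenvector $e$ with eigenvalue above $2\beta$, set $A\leftarrow A(I-\delta ee^\top)$.
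> 3. Otherwise, if it has one with eigenvalue below $\beta/2$, set $A\leftarrow A(I+\delta ee^\top)$.
> 4. Otherwise, stop.

Call $\hat B$ *accurate* if $|e^\top(\hat B-B)e|\le\beta/4$ for all unit vectors $e$. With accurate estimates, the procedure decreases the potential
$$F(L,A,\beta)=\Psi(L,A)+\beta\,(4h-\log|\det A|).$$

**Lemma 1.** *Let $\beta\in[\beta_1,T/d]$, $\|L\|\le T^5$, $\|A\|\le T^4$ and $|\det A|\ge1$. If all its estimates are accurate, Balance returns a matrix $A'$ such that $(L,A',\beta)$ is balanced and $F(L,A',\beta)\le F(L,A,\beta)$.*

**Lemma 2.** *If $(L,A,\beta)$ is balanced and $\|v\|\le8\rho$, then*
$$\Psi(L+Av/\beta,A)\le\Psi(L,A)-\langle\mathbb E[\xi a],Av/\beta\rangle+3\|v\|^2/\beta.$$

### 3.2 The surrogate log-probability function

Write $\tilde a=(a,1)\in\mathbb R^{d+1}$ and $J=[\beta A^{-1},\,0]\in\mathbb R^{d\times(d+1)}$. Suppose that $u:\mathcal A\to\mathbb R^d$ satisfies $\mathbb E[u(a)\tilde a^\top]=J$. Then $yAu(a)/\beta$ is an unbiased estimator of the slope of the loss, and by Lemma 2 its stability cost is at most $3y^2\|u(a)\|^2/\beta$. The next lemma gives such a function with small norm.

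**Lemma 3.** *If $(L,A,\beta)$ is balanced, then $u^*(a)=\beta B^{-\top}\mathbb E[g\mid a]$ satisfies*
$$\mathbb E[u^*(a)\tilde a^\top]=J,\qquad\|u^*(a)\|^2\le32\log\frac1{w(a)}.$$

Resampling until the arm $a$ reappears would take $1/w(a)$ draws on average, so we do not compute $u^*$. Its existence is enough to make the following recursion converge, by an argument in the style of Blackwell (1956). Let $\Pi$ be the Euclidean projection onto $\rho\mathbb B$.

> **Procedure Surrogate$(L,A,\beta)$.** Let $\eta=T^{-2}$ and $W=0\in\mathbb R^{d\times(d+1)}$.
> 1. Draw $N$ uniformly from $\{0,\dots,n-1\}$.
> 2. Repeat $N$ times: draw $a$ by (3) and set $W\leftarrow W+\eta\,(J-\Pi(W\tilde a)\tilde a^\top)$.
> 3. Return the function $u(a)=\Pi(W\tilde a)$.

**Lemma 4.** *The returned function always satisfies $\|u(\cdot)\|\le\rho$. If $(L,A,\beta)$ is balanced and $a\sim w$ is independent of $u$, then, with expectations over both $u$ and $a$,*
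$$\mathbb E\|u(a)\|^2\le32H(w)+1/T,\qquad\|\mathbb E[u(a)\tilde a^\top]-J\|_F\le T^{-7}.$$

The uniform bound will give the data-dependent guarantees, and the entropy bound will give BOBW.

### 3.3 Learning rates with the surrogate for stability-penalty matching

Both of our policies run $S\le T$ steps of one scheme, starting from $\hat L_1=0$ and $A_0=I$:
$$A_s=\mathrm{Balance}(\hat L_s,A_{s-1},\beta_s),\qquad u_s=\mathrm{Surrogate}(\hat L_s,A_s,\beta_s),\qquad\hat L_{s+1}=\hat L_s+A_sv_s/\beta_s.\tag{5}$$
They differ in the vector $v_s$ and in the update of $\beta_s$. Let $w_s$ be the law of (3) at $(\hat L_s,A_s)$. Let $\mathbb E_s$ condition on everything up to the computation of $A_s$, and on the environment's choice for step $s$.

For the analysis, the *corrected run* is the process in which each inaccurate $\hat B$ is replaced by the symmetric part of $B$.

**Lemma 5.** *Suppose that every step satisfies $0\le\beta_{s+1}-\beta_s\le4/h$, $\|v_s\|\le8\rho$, and*
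$$\mathbb E_s[v_s]=\mathbb E_s[f_s(a)u_s(a)].$$
*Here $a\sim w_s$ is independent of $u_s$, and $f_s$ is an affine function, fixed under $\mathbb E_s$, with $\|f_s\|_\infty\le4$. Then the actual and corrected runs coincide with probability at least $1-T^{-2}$. In the corrected run, for every $a^*\in\mathcal A$,*
$$\mathbb E\sum_{s=1}^S\big(f_s(w_s)-f_s(a^*)\big)\le\mathbb E\Big[4h\beta_S+3\sum_{s=1}^S\frac{\|v_s\|^2}{\beta_s}\Big]+\sqrt d+10.$$

This has the form of Section 2.3, and every term inside the expectation on the right is observed.

> **Algorithm 1: FTPL with surrogate log-probability and SPM learning rates.** For $t=1,\dots,T$:
> 1. Compute $A_t$ and $u_t$ by (5).
> 2. Draw $a_t$ by (3), play it, and observe $y_t$.
> 3. Set $v_t=y_tu_t(a_t)$ and update $\hat L_{t+1}$ by (5).
> 4. Set $z_t=\|v_t\|^2$ and $\beta_{t+1}=\beta_t+z_t/(\beta_th)$.

**Theorem 6.** *Algorithm 1 uses $\mathrm{poly}(d,T)$ oracle calls and operations, and satisfies the following bounds simultaneously. Against any adaptive adversary, $\mathrm{Reg}(T)=\mathcal O(\sqrt{\Gamma T})$. If all $P_{t,a}$ are supported on $[0,1]$, then*
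$$\mathrm{Reg}(T)=\mathcal O\big(\sqrt{\Gamma L^*}+\Gamma\big).$$
*Under a $(\Delta,C,T)$ self-bounding constraint,*
$$\mathrm{Reg}(T)=\mathcal O\Big(\omega(\Delta)\log T+\sqrt{C\omega(\Delta)\log T}\Big).$$

When $K\ge T$, the stochastic bound is at most of order $d\log K\log T/\Delta_{\min}$, which Dann et al. (2023) and Ito et al. (2024) obtain with explicit probabilities. It can be much smaller. On $\{0,1\}^d$, at most $(d+1)^j$ arms have gap below $(j+1)\Delta_{\min}$. Hence $\omega(\Delta)=\mathcal O(d\log(dT)/\Delta_{\min})$, although $d\log K$ is of order $d^2$.

In the other direction, our worst-case bound has an extra factor $\sqrt{\log T}$, and it contains $\log(KT)$ in place of $\log K$. For fixed $K$, our stochastic bound grows as $\log^2T$. It also does not capture the instance-dependent constant of Zhao and Tan (2026).

## 4 Application of SPM learning rates to slowly varying and low-noise losses

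The stability cost of Algorithm 1 scales with $y_t^2$, even if the losses never change. In this section we reduce it to the squared difference between two consecutive observations of the *same* arm. Step $s$ now covers rounds $2s-1$ and $2s$, and $S=\lfloor T/2\rfloor$. If $T$ is odd, the last arm is arbitrary.

**Assumption 1.** The environment chooses its distributions for rounds $2s-1$ and $2s$ before round $2s-1$.

This holds for oblivious adversaries and for stochastic environments with oblivious corruption.

> **Algorithm 2: Paired FTPL with SPM learning rates.** For $s=1,\dots,S$:
> 1. Compute $A_s$ and $u_s$ by (5).
> 2. Draw $a,a'$ independently by (3), and set $\kappa_s=\|u_s(a)-u_s(a')\|^2$.
> 3. Play $a$ and observe $y=y_{2s-1}$.
> 4. Draw $R_s\sim\mathrm{Bernoulli}(p_s)$, where $p_s=12\kappa_s(2-y)/\beta_s$.
> 5. Play $a$ if $R_s=1$ and $a'$ otherwise. Observe $y'=y_{2s}$.
> 6. Update $\hat L_{s+1}$ by (5) and the learning rate, using
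> $$v_s=\frac{1-R_s}{1-p_s}(y-y')\big(u_s(a)-u_s(a')\big),\qquad\beta_{s+1}=\beta_s+\frac{R_s(y-y')^2}{h}.$$

Since $\kappa_s\le4\rho^2$, we have $p_s\le1/2$ and $\|v_s\|\le8\rho$.

Let $Y\sim P_{2s,a}$ and $Y'\sim P_{2s,a'}$ be the two possible observations in round $2s$, so that $y'=R_sY+(1-R_s)Y'$. By Assumption 1, we may take them to be independent of $(y,R_s)$ given $(u_s,a,a')$ under $\mathbb E_s$. Put $D_s=(y-Y)^2$.

The estimator pays for the difference between the losses of two different arms. When this difference persists across the two rounds, replaying the better arm more often recovers the cost.

**Lemma 7.** *Under Assumption 1,*
$$\mathbb E_s[y']-\ell_{2s}(w_s)+\frac{3\,\mathbb E_s\|v_s\|^2}{\beta_s}\le\frac{6\,\mathbb E_s[\kappa_sD_s]}{\beta_s}.$$

The value $D_s$ is observed whenever the arm is replayed, and this happens with probability of order $\kappa_s/\beta_s$. The update of $\beta_s$ is therefore a sampled version of SPM with $z_s=\kappa_sD_s$.

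**Theorem 8.** *Algorithm 2 uses $\mathrm{poly}(d,T)$ oracle calls and operations. Under Assumption 1, it satisfies the three regret bounds of Theorem 6, and also*
$$\mathrm{Reg}(T)=\mathcal O\Big(\sqrt{\Gamma\,(V+\Sigma)}+\Gamma\Big).$$
*If, in addition, $\sigma_t\le\sigma$ for all $t$ and a $(\Delta,C,T)$ self-bounding constraint holds, then*
$$\mathrm{Reg}(T)=\mathcal O\Big(\sigma^2\omega(\Delta)\log T+\sqrt{C\sigma^2\omega(\Delta)\log T}+\sqrt{\Gamma V}+\Gamma\Big).$$

Let $Q=\min_\ell\mathbb E\sum_t\|\ell_t-\ell\|_\infty^2$ and $P=\mathbb E\sum_t\|\ell_{t+1}-\ell_t\|_\infty$. Then $V\le\min\{4Q,2P\}$, so the theorem contains quadratic-variation and path-length bounds. For comparison, the path-length bounds of Bubeck et al. (2019) for linear bandits have a coefficient of at least $d^{3/2}$. In the stochastic regime $V=C=0$, and corrupting the means by a total of $C_0$ makes both $\mathcal O(C_0)$.

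The leading adversarial terms are optimal up to logarithmic factors whenever the minimax regret of $\mathcal A$ has order $\sqrt{dT\log K}$, as for the hypercube (Dani et al., 2008). To see this, rescale a hard instance of length $T'$ to $[0,1]$ and pad it with zero losses. Then $L^*$ and $V+\Sigma$ are both $\mathcal O(T')$.

**Remark 9.** The adversarial bounds of both theorems hold for every compact arm set, with $\Gamma=d(d+\log T)\log T$. Appendix A.4 gives the only change that is needed.

## 5 Conclusion and future work

We showed that a linear optimization oracle suffices for small-loss, gradient-variation and variance-adaptive BOBW regret in linear bandits, at the scale $d\log K$ of exponential weights. A single surrogate supplies the loss estimator, the learning rate and the probability of replaying an arm.

Three questions remain. First, the degree of our polynomial running time is far too large for practice, and reusing samples across rounds may reduce it. Second, we do not know whether the $\sqrt V$ bound is attainable without Assumption 1. Third, it is open whether the instance-dependent constant of Zhao and Tan (2026) can be reached with the oracle alone.

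## A Proofs of Lemmas in Section 3

Lemmas 1 and 2 rest on a reduction to one dimension. Fix $L$, a matrix $A$ with $\|A\|\le T^4$, and a unit vector $e$. Write $g=g^\perp+Ze$ with $Z=\langle g,e\rangle$, let $\phi$ be the standard normal density, and set $\gamma=1/T$. For $j\in\{0,1\}$, define
$$\varphi_j(x)=\mathbb E\max_{a\in\mathcal A}\langle a,A(g^\perp+xe)-jL\rangle,\qquad\varphi=\gamma\varphi_0+(1-\gamma)\varphi_1.$$
These functions are convex and $T^4$-Lipschitz. Their second derivatives $\nu_j$ and $\nu$ are therefore nonnegative measures of mass at most $2T^4$.

The quantity $\mathbb E[\langle a,Ae\rangle\mid Z=x,\xi=j]$ is a subgradient of $\varphi_j$ at $x$, so it equals $\varphi_j'(x)$ for almost every $x$. Integration by parts gives
$$b:=e^\top Be=\mathbb E[Z\varphi'(Z)]=\int\phi\,d\nu.\tag{6}$$

### A.1 Proof of Lemma 1

**Effect of rescaling.** For $|c-1|\le\delta$, let
$$\psi(c)=\Psi\big(L,A(I+(c-1)ee^\top)\big)=\mathbb E\varphi(cZ).$$
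As in (6), $\psi'(c)=\int\phi(x/c)\,\nu(dx)$.

For $|x|\le4\sqrt{\log T}$, we have $|\log(\phi(x/c)/\phi(x))|\le8\log T\cdot2.1\delta=0.084$. For larger $|x|$, both densities are at most $T^{-7}$, so this region contributes at most $1$ to either integral. Hence
$$0.9(b-1)\le\psi'(c)\le1.1b+1.\tag{7}$$

**The norm of $A$ stays at most $T^4$.** Let $a_0$ minimize $\langle\cdot,L\rangle$ over $\mathcal A$. When $\xi=1$, the selected arm satisfies $\langle a,Ag\rangle\ge\langle a_0,Ag\rangle$, and the right side has mean zero. When $\xi=0$, (1) gives $\langle a,Ag\rangle\ge r\|Ag\|$. Therefore
$$\operatorname{tr}B=\mathbb E\langle a,Ag\rangle\ge\gamma r\,\mathbb E\|Ag\|\ge\gamma r\|A\|/2.$$
Line 2 does not increase $\|A\|$. Line 3 is reached only if $\operatorname{tr}B\le9d\beta/4\le9T/4$. In that case $\|A\|\le18d^{3/2}T^2\le T^4/2$, and the update preserves $\|A\|\le T^4$.

It follows that $\log|\det A|\le4h$ throughout. Since $\Psi\ge0$ by (1), we have $F\ge0$.

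**Each update decreases $F$.** In line 2, $b\ge7\beta/4$. By (7), $\Psi$ falls by at least $1.5\delta\beta$, while $-\beta\log|\det A|$ rises by at most $1.01\delta\beta$.

In line 3, $b\le3\beta/4$. Now $\Psi$ rises by at most $0.85\delta\beta$, while $-\beta\log|\det A|$ falls by at least $0.99\delta\beta$. In both cases $F$ falls by at least $\delta\beta/10\ge1$.

Initially $F\le\sqrt d\,T^4+T^5+4h\beta\le2T^5$. The procedure therefore stops in line 4 before reaching its iteration limit. At that point the eigenvalues of $\hat B$ lie in $[\beta/2,2\beta]$, and accuracy shows that the output is balanced. ∎

### A.2 Proof of Lemma 2

Assume $v\neq0$ and take $e=v/\|v\|$. Define
$$\chi(c)=\Psi(L+cAe,A)=\gamma\,\mathbb E\varphi_0(Z)+(1-\gamma)\,\mathbb E\varphi_1(Z-c).$$
Then $\chi'(0)=-\langle\mathbb E[\xi a],Ae\rangle$, and
$$\chi''(c)=(1-\gamma)\int\phi(x+c)\,\nu_1(dx)\le\int\phi(x+c)\,\nu(dx).$$

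Let $0\le c\le\|v\|/\beta$, so that $c\le1/(8\sqrt{\log T})$ by (2). For $|x|\le4\sqrt{\log T}$, we have $\phi(x+c)\le e^{|xc|}\phi(x)\le2\phi(x)$. For larger $|x|$, we have $\phi(x+c)\le T^{-7}$. By (6), $\chi''(c)\le2b+1\le6\beta$. Taylor's theorem at $c=\|v\|/\beta$ proves the claim. ∎

### A.3 Proof of Lemma 3

We have $\mathbb E[g]=0$ and $\mathbb E[ga^\top]=B^\top A^{-1}$. These give $\mathbb E[u^*(a)\tilde a^\top]=J$.

The norm bound is the Gaussian form of the classical level-one inequality (cf. Talagrand, 1996). Fix an arm with $w(a)>0$ and let $m=\mathbb E[g\mid a]$. By Jensen's inequality,
$$e^{\|m\|^2}\le\mathbb E\big[e^{\langle m,g\rangle}\mid a\big]\le e^{\|m\|^2/2}/w(a).$$
Thus $\|m\|^2\le2\log(1/w(a))$. Finally, $\|u^*(a)\|\le4\|m\|$ by (4). ∎

### A.4 Proof of Lemma 4

Set $G^2=32d+4\rho^2$, which is at most $T/3$. By (4), $\|J\|_F^2\le16d$. Each increment of $W$ therefore has Frobenius norm at most $\eta G$.

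Let $u^\circ(a)=u^*(a)$ if $w(a)\ge1/(Kn^2)$, and let $u^\circ(a)=0$ otherwise. By Lemma 3, $\|u^\circ(\cdot)\|\le\rho$ and $\mathbb E\|u^\circ(a)\|^2\le32H(w)$. The discarded arms have total probability at most $n^{-2}$, and $\mathbb E\|u^*(a)\|^2\le16d$. By the Cauchy–Schwarz inequality, the residual $E=J-\mathbb E[u^\circ(a)\tilde a^\top]$ satisfies
$$\|E\|_F\le\sqrt{32d}/n\le G/n.$$

Continue the recursion for $n$ steps. Denote its iterates by $W_0=0,\dots,W_n$, and let $u^{(k)}(a)=\Pi(W_k\tilde a)$. This vector maximizes $\langle W_k\tilde a,x\rangle-\|x\|^2/2$ over $x\in\rho\mathbb B$. Hence
$$2\langle W_k\tilde a,\,u^\circ(a)-u^{(k)}(a)\rangle\le\|u^\circ(a)\|^2-\|u^{(k)}(a)\|^2.$$
Also $\langle W_k,E\rangle\le\eta nG\cdot G/n=\eta G^2$. Expanding the square and substituting $J=\mathbb E[u^\circ(a)\tilde a^\top]+E$, we get
$$\mathbb E\|W_{k+1}\|_F^2\le\mathbb E\|W_k\|_F^2+\eta\,\mathbb E\big[\|u^\circ(a)\|^2-\|u^{(k)}(a)\|^2\big]+3\eta^2G^2.$$

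Sum over $k<n$ and divide by $\eta n$. Since $u=u^{(N)}$ and $3\eta G^2\le1/T$,
$$\frac{\mathbb E\|W_n\|_F^2}{\eta n}+\mathbb E\|u(a)\|^2\le\mathbb E\|u^\circ(a)\|^2+\frac1T.$$
This proves the entropy bound. The right side is also at most $\rho^2+1\le T$. Moreover, the recursion gives $J-\mathbb E[u(a)\tilde a^\top]=\mathbb E[W_n]/(\eta n)$. The squared Frobenius norm of this matrix is therefore at most $T/(\eta n)=T^{-15}$. ∎

**Compact arm sets (Remark 9).** Take $\rho^2=32d+96\log n$. Run the argument above on the pair $(g,a)$, with
$$u^*=\beta B^{-\top}g,\qquad u^\circ=u^*\,\mathbf 1\{\|g\|^2\le2d+6\log n\}.$$
Since $\mathbb Ee^{\|g\|^2/3}=3^{d/2}\le e^{2d/3}$, the discarded event again has probability at most $n^{-2}$. The uniform bound and the bias bound follow as before. The adversarial guarantees use neither the entropy bound nor the finiteness of $\mathcal A$ anywhere else.

### A.5 Proof of Lemma 5

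Consider the corrected run. We have $\beta_s\le\beta_1+4T/h\le T/d$. By induction, Lemma 1 applies at every step: the earlier steps give $\|\hat L_s\|\le(s-1)T^4$, and $|\det A_{s-1}|\ge1$ by (4) or because $A_0=I$.

For each estimate, the sample average has mean squared Frobenius error at most $T^8d/n\le T^{-9}$. By Markov's inequality, it is inaccurate with conditional probability at most $T^{-9}$. There are at most $T^7$ estimates, so the two runs coincide with probability at least $1-T^{-2}$.

Let $\hat\theta_s=A_sv_s/\beta_s$, and let $\mu_s=\mathbb E_s[\xi a]$ for a draw from (3). Lemma 2 gives
$$F(\hat L_{s+1},A_s,\beta_s)\le F(\hat L_s,A_s,\beta_s)-\langle\mu_s,\hat\theta_s\rangle+3\|v_s\|^2/\beta_s.$$
For $s<S$, Lemma 1 and $|\det A_s|\ge1$ give
$$F(\hat L_{s+1},A_{s+1},\beta_{s+1})\le F(\hat L_{s+1},A_s,\beta_s)+4h(\beta_{s+1}-\beta_s).$$
At the two ends,
$$F(0,A_1,\beta_1)\le F(0,I,\beta_1)\le\sqrt d+4h\beta_1,\qquad F(\hat L_{S+1},A_S,\beta_S)\ge-(1-\gamma)\langle a^*,\hat L_{S+1}\rangle.$$
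Telescoping yields
$$\sum_{s=1}^S\langle\mu_s-(1-\gamma)a^*,\hat\theta_s\rangle\le\sqrt d+4h\beta_S+3\sum_{s=1}^S\|v_s\|^2/\beta_s.\tag{8}$$

Write $f_s(a)=\langle\theta_s,a\rangle+c_s$. By (1), $\|(\theta_s,c_s)\|\le4/r+4\le T^2$. Lemma 4 then gives
$$\|\mathbb E_s\hat\theta_s-\theta_s\|\le T^4\cdot T^{-7}\cdot T^2=1/T.$$
Since $\|\mu_s-(1-\gamma)a^*\|\le2$, we obtain
$$\mathbb E_s\langle\mu_s-(1-\gamma)a^*,\hat\theta_s\rangle\ge\mathbb E_s\big[\xi\,(f_s(a)-f_s(a^*))\big]-\frac2T\ge f_s(w_s)-f_s(a^*)-\frac{10}T.$$
Taking expectations in (8) completes the proof. ∎

## B Proof of Theorem 6

The running time follows from the iteration limits of the two procedures. Lemma 5 applies with $f_t=\ell_t$, and the update gives $\sum_tz_t/\beta_t=h(\beta_{T+1}-\beta_1)$. In the corrected run, therefore, $\mathrm{Reg}(T)\le8h\,\mathbb E\beta_{T+1}$.

Since $\beta_{t+1}\le2\beta_t$, we have $\beta_{t+1}^2-\beta_t^2\le3z_t/h$. Jensen's inequality and Lemma 4 now give
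$$\mathrm{Reg}(T)=\mathcal O\Big(\sqrt{h\,\mathbb E\textstyle\sum_tz_t}+\Gamma\Big),\qquad\mathbb E\sum_tz_t\le32\,\mathbb E\sum_tH(w_t)+\mathcal O(1).\tag{9}$$

The sums in (9), and the regret against each fixed arm, are at most $T^2$ in absolute value. The two runs differ with probability at most $T^{-2}$, so these expectations change by $\mathcal O(1)$. Hence (9) also holds for the actual run, which we consider from now on.

### B.1 Adversarial regime

We have $z_t\le\rho^2y_t^2$ and $h\rho^2=\mathcal O(\Gamma)$. Together with $\mathrm{Reg}(T)\le2T$, this gives $\mathrm{Reg}(T)=\mathcal O(\sqrt{\Gamma T})$.

For the remaining bounds, we use the following fact about nonnegative numbers:
$$x\le\sqrt{X(x+M)}+X'\quad\Longrightarrow\quad x\le X+2\sqrt{XM}+2X'.\tag{10}$$
We may assume $\mathrm{Reg}(T)\geq0$. For losses in $[0,1]$, we have $\mathbb E\sum_ty_t^2\le\mathbb E\sum_ty_t=\mathrm{Reg}(T)+L^*$. The small-loss bound follows from (9) and (10).

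### B.2 Adversarial regime with self-bounding constraint

Let $\lambda=2\omega(\Delta)/d$, so that $e^{-\lambda\Delta_{(k)}}\le(kT)^{-2}$ for every $k$. By Gibbs' inequality, every distribution $w$ satisfies
$$H(w)\le\lambda\Delta(w)+\log\sum_ae^{-\lambda\Delta(a)}\le\lambda\Delta(w)+1/T.\tag{11}$$
The constraint then gives $\mathbb E\sum_tH(w_t)\le\lambda(\mathrm{Reg}(T)+C)+1$. Substitute this in (9), use $h\lambda=2\omega(\Delta)\log T$, and apply (10). The additive term $\Gamma$ is absorbed because $\omega(\Delta)\ge\frac d2\log((K-1)T)$. ∎

## C Proof of Lemma 7

We omit the index $s$ from $\kappa,p,R,\beta,v,D$. Exchanging $(a,Y)$ with $(a',Y')$ preserves both $\kappa$ and the joint law of $(u_s,a,Y,a',Y')$. Hence
$$\mathbb E_s[\kappa(Y-Y')]=0,\qquad\mathbb E_s[\kappa(Y^2-Y'^2)]=0.$$

Put $X=\mathbb E_s[\kappa\,y\,(Y-Y')]$. Since $\mathbb E_s[Y']=\ell_{2s}(w_s)$, the first identity gives
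$$\mathbb E_s[y']-\ell_{2s}(w_s)=\mathbb E_s[R(Y-Y')]=\mathbb E_s[p\,(Y-Y')]=-12X/\beta.$$

Next, $(y-Y')^2=D+Y'^2-Y^2+2y(Y-Y')$. The second identity and $p\le1/2$ give
$$\frac3\beta\,\mathbb E_s\|v\|^2=\frac3\beta\,\mathbb E_s\Big[\frac{\kappa(y-Y')^2}{1-p}\Big]\le\frac6\beta\,\mathbb E_s[\kappa(y-Y')^2]=\frac6\beta\,\mathbb E_s[\kappa D]+\frac{12X}\beta.$$
Adding the last two displays cancels $X$. ∎

## D Proof of Theorem 8

The running time is bounded as in Theorem 6. To apply Lemma 5, average $v_s$ over $R_s$ and the observations. Since $u_s,a,a'$ are independent under $\mathbb E_s$,
$$\mathbb E_s[v_s]=\mathbb E_s\big[(\ell_{2s-1}(a)-\ell_{2s}(a'))(u_s(a)-u_s(a'))\big]=\mathbb E_s[f_s(a)u_s(a)],$$
where
$$f_s=\ell_{2s-1}+\ell_{2s}-\ell_{2s-1}(w_s)-\ell_{2s}(w_s).$$
This function is affine and satisfies $\|f_s\|_\infty\le4$, so the hypotheses of Lemma 5 hold.

The conditional regret of step $s$ against $a^*$ equals
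$$f_s(w_s)-f_s(a^*)+\mathbb E_s[y']-\ell_{2s}(w_s).$$
An unpaired last round costs at most $2$. In the corrected run, Lemmas 5 and 7 therefore give
$$\mathrm{Reg}(T)\le\mathbb E\Big[4h\beta_S+6\sum_s\kappa_sD_s/\beta_s\Big]+\sqrt d+12.$$

We have $h\,\mathbb E_s[\beta_{s+1}-\beta_s]=\mathbb E_s[p_sD_s]$ and $1\le2-y\le3$. Hence
$$12\,\mathbb E_s[\kappa_sD_s]/\beta_s\le h\,\mathbb E_s[\beta_{s+1}-\beta_s]\le36\,\mathbb E_s[\kappa_sD_s]/\beta_s.$$
The left inequality yields $\mathrm{Reg}(T)\le5h\,\mathbb E\beta_{S+1}$. The right one, with $\beta_{s+1}\le2\beta_s$, yields
$$\mathbb E\beta_{S+1}^2\le\beta_1^2+\frac{108}h\,\mathbb E\sum_s\kappa_sD_s.$$

Given $u_s$, the vectors $u_s(a)$ and $u_s(a')$ are i.i.d., so $\mathbb E_s\kappa_s\le2\,\mathbb E_s\|u_s(a)\|^2$. With Lemma 4, we conclude that
$$\mathrm{Reg}(T)=\mathcal O\Big(\sqrt{h\,\mathbb E\textstyle\sum_s\kappa_sD_s}+\Gamma\Big),\qquad\mathbb E\sum_s\kappa_s\le64\,\mathbb E\sum_sH(w_s)+\mathcal O(1).\tag{12}$$
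All these sums are at most $T^2$, so (12) passes to the actual run as in Appendix B.

### D.1 Adversarial regime

The observations $y$ and $Y$ are conditionally independent, so
$$\mathbb E_s[D_s\mid u_s,a,a']\le\|\ell_{2s}-\ell_{2s-1}\|_\infty^2+\sigma_{2s-1}^2+\sigma_{2s}^2.\tag{13}$$
Since $\kappa_s\le4\rho^2$, (12) gives $\mathrm{Reg}(T)=\mathcal O(\sqrt{\Gamma(V+\Sigma)}+\Gamma)$. The worst-case bound follows from $V+\Sigma\le5T$ and $\mathrm{Reg}(T)\le2T$.

For losses in $[0,1]$, we have $D_s\le y+Y$. Since $p_s\le1/2$, we also have $\mathbb E_s[y']\ge\mathbb E_s[Y']/2=\mathbb E_s[Y]/2$. Hence $\mathbb E\sum_sD_s\le2(\mathrm{Reg}(T)+L^*)$, and (10) gives the small-loss bound.

### D.2 Adversarial regime with self-bounding constraint

The arm played in round $2s-1$ has conditional law $w_s$, and all gaps are nonnegative. Thus $\mathbb E\sum_s\Delta(w_s)\le\mathrm{Reg}(T)+C$. By (11) and (12),
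$$h\,\mathbb E\sum_s\kappa_s=\mathcal O\big(\omega(\Delta)\log T\cdot(\mathrm{Reg}(T)+C)+h\big).$$
Using $D_s\le4$ in (12) and applying (10) gives the self-bounding guarantee of Theorem 6.

Finally, suppose that $\sigma_t\le\sigma$ for all $t$, where we may take $\sigma\le1$. By (13),
$$h\,\mathbb E\sum_s\kappa_sD_s\le2\sigma^2h\,\mathbb E\sum_s\kappa_s+4h\rho^2V=\mathcal O\big(\sigma^2\omega(\Delta)\log T\cdot(\mathrm{Reg}(T)+C)+\Gamma V+h\big).$$
Substituting this in (12) and applying (10) proves the last bound. ∎
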